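# Minimax Rates in Stochastic Stackelberg Games with Agents That Never Restart

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who leads a game among learning agents does not choose their step sizes. Existing finite-time guarantees for reaching a Stackelberg equilibrium against stochastic gradient players nevertheless have the agents restart their schedules whenever the decision-maker moves. We determine what is possible when the agents keep a standard schedule, of order $1/t$ or $(\log T)/T$.

In strongly monotone quadratic games, the minimax squared error after $T$ rounds decays like $T^{-\theta}$, where $\theta$ is the value of a scalar extremal problem. This characterization is exact for constant steps and tight within a factor of two for decaying steps. With $d$ decision variables and condition number $\kappa$, it gives
$$1/\theta\asymp 1+\kappa\log(1+d/\kappa).$$
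Accuracy $\varepsilon$ therefore takes $\varepsilon^{-\Theta(d)}$ rounds in ill-conditioned games and $\varepsilon^{-\Theta(\log d)}$ rounds in well-conditioned ones. The second law extends to smooth nonlinear games. In contrast, a performatively stable equilibrium takes $\widetilde O(1/\varepsilon)$ rounds under weak coupling.

## 1. Introduction

A platform that sets prices, tolls or subsidies typically faces agents who learn their responses by trial and error. Frankel et al. (2025) model this as a stochastic Stackelberg game whose followers play a strongly monotone game. They show that a decision-maker can reach a Stackelberg equilibrium to squared error $\varepsilon$ in $O(d^2/\varepsilon^2)$ epochs of polynomial length. They also reach the cheaper performatively stable equilibrium (Perdomo et al., 2020), and they ask how the extra cost of the first should be weighed against its benefit.

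Their guarantees rely on the agents' cooperation. In every epoch the agents reset their step size and run a fresh decay schedule. An agent who is simply running stochastic gradient descent does no such thing. Its steps decay like $1/t$, which is optimal for its own strongly convex problem, and it responds more and more slowly.

This raises a basic question: *how fast can any decision-maker find the Stackelberg equilibrium when the agents run their usual algorithm without interruption?* Exponential lower bounds are known against mean-based learners in finite games (Brown et al., 2023; Ananthakrishnan et al., 2025). There the leader's objective is discontinuous and nonconvex. We show that the exponent of the rate degrades with the dimension even when every objective is a strongly convex quadratic, and we determine by how much. Appendix A discusses related work further.

**Contributions.** Our lower bounds cover every adaptive, randomized decision-maker. It may change its action each round, observe all agents exactly, and know their step sizes.

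*Characterizing the minimax exponent.* In Section 3 we reduce the $d$-dimensional problem to the design of one scalar filter. With constant steps, the optimal exponent is attained by splitting the horizon into $d$ equal epochs and extrapolating the agents' motion within each. The converse is a direct-sum theorem, proved by taking a determinant.

*Evaluating the exponent.* For a fixed step-size constant, accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(p)}$ rounds in quadratic games, with $p$ as follows.

| Agents' game | $p$ | $\kappa\ge d$ | $d\ge\kappa^2$ |
|---|---|---|---|
| Strongly monotone | $1+\kappa\log(1+d/\kappa)$ | $d$ | $\kappa\log d$ |
| Strongly convex potential | $1+\sqrt\kappa\log(1+\sqrt{d/\kappa})$ | $\sqrt d$ | $\sqrt\kappa\log d$ |

We also find the sharp leading constant as $d\to\infty$. Waiting for the agents to settle gives only $p\asymp d$, so extrapolation improves the exponent exponentially in well-conditioned games.

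*Separating the two equilibrium concepts.* Section 4 extends the last column to smooth nonlinear games. Performative stability has $p=1$ under weak coupling. Hence no polynomial of dimension-free degree bounds the cost of the Stackelberg equilibrium in terms of the cost of the stable one.

## 2. Preliminaries

Vectors carry the Euclidean norm. Matrices and multilinear maps carry the operator norm unless marked $F$ for Frobenius. The numerical range of a matrix is $W(A)=\{v^*Av: v\in\mathbb C^m,\ \|v\|=1\}$.

### 2.1. The Stackelberg Game

**The agents' game.** The decision-maker chooses $u$ in the unit ball $\mathcal U\subset\mathbb R^d$. The agents have joint action $x\in\mathbb R^m$ and vector of individual gradients $\omega(x,u)$. We scale their costs so that the monotonicity constant is one, and we place their initial action at $x_0=0$.

Fix $\kappa\ge2$ and $M\ge2$. A *spectral set* is a compact convex subset $K$ of
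$$K^{\rm mon}_\kappa=\{a\in\mathbb C:\ \operatorname{Re}a\ge1,\ |a|\le\kappa\}$$
that is closed under conjugation and contains more than one point.

**Assumption 2.1.** The map $\omega$ is $C^3$ on $\mathbb R^m\times\mathcal U$, with $\|\nabla_x\omega\|\le\kappa$ and $W(\nabla_x\omega)\subseteq K$. The norms of $\omega(0,0)$, of $\nabla_u\omega$, and of the second and third derivatives of $\omega$ are at most $M$.

The choice $K=K_\kappa^{\rm mon}$ asks only for strong monotonicity. The choice $K=K^{\rm pot}_\kappa=[1,\kappa]$ gives potential games. Each $u$ induces a unique Nash equilibrium $x^*(u)$. It lies in $\mathcal B=\{x:\|x\|\le2M\}$, because $\|x^*(u)\|\le\|\omega(0,u)\|$.

**The decision-maker's objective.** The decision-maker knows its loss $\ell(u,x)$ and seeks the minimizer $u^*$ of $\mathcal L(u)=\ell(u,x^*(u))$ over $\mathcal U$.

**Assumption 2.2.** The loss is $C^3$, and its first three derivatives are bounded by $M$ on $\mathcal U\times\mathcal B$. The function $\mathcal L$ is $1$-strongly convex, and $\|u^*\|\le1/2$.

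Let $\mathcal S(K)$ be the class of all such instances, with $m$ arbitrary. Let $\mathcal Q(K)\subset\mathcal S(K)$ be the quadratic games, $\omega(x,u)=Ax-Bu$. In these the agents start at the equilibrium of the status quo $u=0$.

### 2.2. Agents That Never Restart

In round $t=0,\dots,T-1$, the decision-maker observes $x_t$ and deploys $u_t\in\mathcal U$. The agents then take one step of stochastic gradient play:
$$x_{t+1}=x_t-\gamma_t\big(\omega(x_t,u_t)+\zeta_t\big).\tag{SGP}$$
Conditionally on the past and on $u_t$, the noise has mean zero and second moment at most $\sigma^2$, where $\sigma>0$. Its law is part of the instance. We call $\Gamma_t=\sum_{j<t}\gamma_j$ the agents' *clock*.

**Definition 2.3.** Fix $c\ge1$. A schedule with $0<\gamma_t\le1/(2\kappa^2)$ is

- *constant* if $\gamma_t=c\log T/T$;
- *anytime* if $\gamma_t=O(1/(t+1))$ and $\Gamma_t=c\log(t+1)+O(1)$.

The schedule $c/(t+t_0)$ is anytime. So is the stagewise schedule of Frankel et al. (2025, Corollary G.5), with $c=2$, if its first stage is fixed and it is continued without a reset.

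After $T$ rounds the decision-maker outputs $\hat u$. The minimax risk of a class $\mathcal C$ is
$$R_T(\mathcal C)=\inf_{\text{policies}}\ \sup_{\mathcal C}\ \mathbb E\|\hat u-u^*\|^2 .$$
We write $\theta(\mathcal C)$ for a limit point of $\log(1/R_T(\mathcal C))/\log T$ as $T\to\infty$. Every statement about $\theta$ holds for all limit points.

The symbols $\asymp$ and $\lesssim$ hide universal constants. Constants $C$ and terms $O(\cdot)$ and $o(1)$ may depend on $d,K,\kappa,M,\sigma$, the schedule, and fixed design choices. They never depend on $m$, on the instance, or on the policy in a lower bound.

### 2.3. Challenges in Leading Slow Learners

Up to noise, the agents follow the *mean flow*
$$\dot X(s)=-\omega(X(s),u(s)),\qquad X(0)=0,\tag{1}$$
where $u(s)=u_t$ on $[\Gamma_t,\Gamma_{t+1})$. Thus $T$ rounds supply only about $c\log T$ units of clock time, but reveal the flow to precision about $T^{-1/2}$.

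Challenge 1: *How much clock time can precision replace?*

The decision-maker need not wait for an equilibrium if it can predict where the agents are heading. Such a prediction amplifies the noise.

Challenge 2: *Can the $d$ directions share the same clock time?*

A policy can superpose probes and adapt them to the agents' motion. A lower bound must cover all such designs.

## 3. Characterizing the Minimax Exponent

### 3.1. Reduction to a Scalar Problem

A *filter of length $h$* is a finite real signed measure $\nu$ supported in $[0,h]$. Write $\|\nu\|$ for its total variation and $\hat\nu(a)=\int e^{-as}\nu(ds)$ for its transform.

Suppose $u$ is held fixed in a quadratic game. Integrating the agents' path against $\nu$ multiplies the equilibrium by $\hat\nu(0)$, the transient by $\hat\nu(A)$, and the noise by at most $\|\nu\|$. This suggests the following quantity.

**Definition 3.1.** A pair $(\nu,r)$ with $r>0$ is *$\tau$-admissible for $K$* if
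$$\operatorname{supp}\nu\subseteq[0,\tau r],\qquad \|\nu\|\le e^r,\qquad \max_K|\hat\nu|\le1 .$$
The *filter exponent* $\Psi_K(\tau)\in[0,1]$ is the supremum of $r^{-1}\log|\hat\nu(0)|$ over these pairs.

**Theorem 3.2.** *Let $K$ be a spectral set, $d\ge1$ and $c\ge1$.*

*(a) For the constant schedule,*
$$\theta(\mathcal Q(K))=\Psi_K(2c/d).$$

*(b) For every anytime schedule and every $\beta\in(0,1)$,*
$$(1-\beta)\,\Psi_K\!\Big(\frac{2c\beta}{(1-\beta)d}\Big)\ \le\ \theta(\mathcal Q(K))\ \le\ \Psi_K(2c/d).$$
*At $\beta=1/2$ the two sides differ by a factor of two.*

*The lower bounds on the risk hold with $O(d\log T)$ scalar agents, independent isotropic Gaussian noise, and the loss $\ell(u,x)=\frac12\|u\|^2-\frac12x^{(1)}$, where $x^{(1)}$ is the first agent's action.*

The optimal policy uses one epoch per coordinate (Appendix D).

For the converse (Appendix C), suppose a sequence of actions determines $u^*$ to accuracy $\chi$. Duality produces a $d\times d$ matrix of filters whose transform equals $I$ at zero and has size about $\chi$ on $K$. Its determinant is a scalar filter of size about $\chi^d$ on $K$.

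One would expect that determinant to have length $d\Gamma_T$. However, all the entries come from a single trajectory. The matrix therefore has rank one up to terms supported at negative lags, and the determinant has length only $\Gamma_T+2d$. In effect each direction receives a $1/d$ share of the clock, which answers Challenge 2 in the negative.

### 3.2. Evaluating the Exponent

Let $g_K$ be the Green function of $\mathbb C\setminus K$ with pole at infinity. It is positive and harmonic off $K$, extends continuously by zero to $K$, and equals $\log|a|+O(1)$ at infinity.

**Theorem 3.3.** *For all $\kappa\ge2$ and $\tau>0$,*
$$\frac1{\Psi_{K^{\rm mon}_\kappa}(\tau)}\asymp1+\kappa\log\Big(1+\frac1{\kappa\tau}\Big),\qquad
\frac1{\Psi_{K^{\rm pot}_\kappa}(\tau)}\asymp1+\sqrt\kappa\log\Big(1+\frac1{\sqrt{\kappa\tau}}\Big).$$
*For every spectral set, $\Psi_K(\tau)\log(1/\tau)\to g_K(0)$ as $\tau\to0$.*

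The proof is in Appendix E. We now apply Theorem 3.2, first with $\beta=1/2$ and then with $\beta$ arbitrarily small.

**Corollary 3.4.** *For either kind of schedule,*
$$\frac1{\theta(\mathcal Q(K^{\rm mon}_\kappa))}\asymp1+\kappa\log\Big(1+\frac d{c\kappa}\Big),\qquad
\frac1{\theta(\mathcal Q(K^{\rm pot}_\kappa))}\asymp1+\sqrt\kappa\log\Big(1+\sqrt{\frac d{c\kappa}}\Big).$$
*For fixed $K$ and $c$, we have $\theta(\mathcal Q(K))\log d\to g_K(0)$ as $d\to\infty$. For potential games this limit is $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.*

*Remark 3.5 (Waiting and averaging).* Reading the last iterate of an epoch, or any weighted average of its iterates, corresponds to $\nu\ge0$. If $1\in K$, admissibility then gives $1\ge\hat\nu(1)\ge e^{-\tau r}\hat\nu(0)$. Such filters have exponent at most $\tau=2c/d$. Attaining order $1/\log d$ requires negative weights.

## 4. Separating the Two Equilibrium Concepts

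### 4.1. Retraining Decision-Maker

An action $u^{\rm ps}$ is *performatively stable* if it minimizes $\ell(\cdot,x^*(u^{\rm ps}))$ over $\mathcal U$. The following baseline is a standard contraction estimate; compare Li & Wai (2022).

**Proposition 4.1.** *Let Assumption 2.1 hold. Suppose $\ell(\cdot,x)$ is $\alpha$-strongly convex for all $x\in\mathbb R^m$, that $\nabla_u\ell$ is $L_z$-Lipschitz in $x$, and that $ML_z\le\alpha/4$. Then $u_t=\arg\min_{\mathcal U}\ell(\cdot,x_t)$ satisfies $\mathbb E\|u_T-u^{\rm ps}\|^2=O(1/T)$ for anytime schedules. For the constant schedule the bound is $O(\log T/T)$.*

The hard instances of Theorem 3.2 satisfy these hypotheses. The separation therefore holds even under the weakest coupling.

### 4.2. Optimizing Decision-Maker in Nonlinear Games

In a nonlinear game the decision-maker must probe repeatedly as it approaches $u^*$, and all the probes must fit into $c\log T$ units of clock time. We use Newton's method, whose geometrically growing accuracies make the total time proportional to that of the last step. Second-order transients contain sums of two modes, so the relevant set is $K^+=\operatorname{conv}(K\cup2K)$.

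**Theorem 4.2.** *For every spectral set and either kind of schedule,*
$$\tfrac1{25}\Psi_{K^+}(c/d^2)\ \le\ \theta(\mathcal S(K))\ \le\ \Psi_K(2c/d).$$
*In particular, whenever $d\ge(c\kappa)^2$,*
$$\theta(\mathcal S(K^{\rm mon}_\kappa))\asymp\frac1{\kappa\log d},\qquad
\theta(\mathcal S(K^{\rm pot}_\kappa))\asymp\frac1{\sqrt\kappa\log d}.$$

Both results of this section are proved in Appendix F.

## 5. Discussion

The agents' learning rate creates a conflict of interest. By Corollary 3.4, the decision-maker obtains a dimension-free exponent only if $c$ grows linearly in $d$. An agent with unit curvature and steps $c/t$ has asymptotic squared error $\frac{c^2}{2c-1}\sigma^2/t$. Accommodating the decision-maker in this way multiplies the agent's own error by a factor of order $d$.

Two gaps remain. For anytime schedules at finite $d$, we determine the exponent only within a factor of two. For nonlinear games with $d<(c\kappa)^2$, our two bounds need not match.

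The results also have limits of scope. They concern exponents as $T\to\infty$, and they are uniform in the number of agents, which grows logarithmically in $T$ in the hard instances. The algorithms assume unconstrained agents and a known schedule.

## Organization of the Appendix

Appendix A covers related work, and Appendix B collects technical lemmas. Appendices C and D prove the two directions of Theorem 3.2. Appendix E proves Theorem 3.3, and Appendix F proves the results of Section 4.

## A. Related Work

**Leading agents who converge.** Frankel et al. (2025) and Maheshwari et al. (2024) obtain polynomial guarantees when the followers run a convergent inner procedure for each action of the leader. Ray et al. (2022) and Izzo et al. (2022) study environments that relax at a fixed rate. The latter already propose estimating long-run responses from transients. In all these models, the relaxation time does not grow in proportion to the horizon.

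**Leading agents who forget slowly.** Brown et al. (2023) and Ananthakrishnan et al. (2025) prove exponential lower bounds in finite games. The latter use the fact that an empirical average travels only $O(\log T)$ in $T$ rounds, which is the same logarithmic clock as ours. Their instances force the leader along a long path. Ours have a quadratic objective, and the obstruction is the precision with which $d$ responses can be separated. Zhang et al. (2025) prove impossibility against arbitrary no-regret learners and give positive results for certain known update rules.

**System identification.** Tsiamis & Pappas (2021) show that weak excitation can make identification exponentially hard in the state dimension. Peregudin & Dinh (2026) bound the duration of stabilization experiments under bounded errors, including for slowly actuated systems. Neither gives a minimax exponent for steady-state optimization as a function of the input dimension.

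**Borrowed techniques.** Extrapolating iterates while controlling the size of the coefficients appears in Scieur et al. (2016). Fractional rates for noisy analytic continuation appear in Demanet & Townsend (2019). Green functions and spectral shapes are standard for matrix iterations and games (Driscoll et al., 1998; Azizian et al., 2020). Random rotations are standard in query lower bounds (see Dereziński et al., 2026). We also use the ODE method (Benaïm, 1999) and the self-normalized argument of Lai & Wei (1982). To our knowledge, the determinant argument of Lemma C.1 and the resulting rates are new.

## B. Technical Lemmas

Strong monotonicity gives $\frac d{ds}\|X\|\le-\|X\|+2M$. Hence the mean flow (1) stays in $\mathcal B$ and has bounded speed. Two solutions with the same input approach each other at rate $e^{-s}$.

**Lemma B.1.** *Under any policy, $\mathbb E\|x_t-X(\Gamma_t)\|^2$ is $O(1/(t+1))$ for anytime schedules and $O(\log T/T)$ for the constant schedule. Its sum over $t<T$ is therefore $O(\log T)$.*

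*Proof.* Put $X_t=X(\Gamma_t)$ and $n_t=x_t-X_t$. We have $X_{t+1}=X_t-\gamma_t\omega(X_t,u_t)+b_t$, where $\|b_t\|\le C\gamma_t^2$ and $b_t$ is determined before $\zeta_t$ is drawn. Also
$$\|n_t-\gamma_t(\omega(x_t,u_t)-\omega(X_t,u_t))\|^2\le(1-2\gamma_t+\kappa^2\gamma_t^2)\|n_t\|^2\le(1-\tfrac32\gamma_t)\|n_t\|^2.$$
Young's inequality with weight $\gamma_t/4$ gives
$$\mathbb E\|n_{t+1}\|^2\le(1-\tfrac54\gamma_t)\mathbb E\|n_t\|^2+C\gamma_t^2.$$
Since $n_0=0$,
$$\mathbb E\|n_t\|^2\le C\sum_{j<t}\gamma_j^2e^{-\frac54(\Gamma_t-\Gamma_{j+1})}.$$
For a constant step $\gamma$ this is $O(\gamma)$. For an anytime schedule it is at most $C(t+1)^{-5c/4}\sum_{j<t}(j+1)^{5c/4-2}$, which is $O(1/(t+1))$ because $5c/4>1$. ∎

We describe algorithms in clock time. They operate in a *window* of length $S$ with noise level $\eta$.

- For the constant schedule, the window is $[0,\Gamma_T]$. Here $S=c\log T$ and $\eta=T^{-1/2}\log T$.
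- For an anytime schedule and $\beta\in(0,1)$, it is $[\Gamma_{\lceil T^{1-\beta}\rceil},\Gamma_T]$. Here $S=\beta c\log T+O(1)$ and $\eta=T^{-(1-\beta)/2}\log T$.

Write $x(s)=x_t$ for $s\in[\Gamma_t,\Gamma_{t+1})$, and $x(\Gamma_T)=x_T$. A *plan* is a piecewise constant signal $\tilde u(s)\in\mathcal U$ that vanishes before the window and has $O(\log T)$ deterministic switching times. Each new value may depend on the path observed so far. The plan is executed by playing $u_t=\tilde u(\Gamma_t)$.

**Lemma B.2.** *Let $\tilde X$ be the mean flow driven by a plan. For large $T$ and every $s$ in the window, $\mathbb E\|x(s)-\tilde X(s)\|^2\le\eta^2$. Consequently, integrating $x-\tilde X$ against a filter $\nu$ at a deterministic position in the window gives $L^2$ norm at most $\|\nu\|\eta$.*

*Proof.* Let $\bar\gamma$ be the largest step in the window. The executed and planned signals differ on a set of measure $O(\bar\gamma\log T)$, so their flows differ by $O(\bar\gamma\log T)$. The flow moves by $O(\bar\gamma)$ within one round. Lemma B.1 now gives the first claim, and Minkowski's inequality gives the second. ∎

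Below, $K_\rho$ and $K^+_\rho$ denote the closed $\rho$-neighborhoods of $K$ and $K^+$.

**Lemma B.3.** *If $0<\psi<\Psi_K(\tau)$, there are $r,\rho>0$ and filters $\nu_k$ of length $\tau kr$, for all $k\ge1$, such that*
$$\hat\nu_k(0)=1,\qquad\|\nu_k\|\le e^{(1-\psi)kr},\qquad\max_{K_\rho}|\hat\nu_k|\le e^{-\psi kr}.$$

*Proof.* Choose an admissible $(\nu,r)$ with $|\hat\nu(0)|>e^{\psi r}$. By continuity, $|\hat\nu|\le e^{-\psi r}|\hat\nu(0)|$ on some $K_\rho$. Take the normalized convolution power $\nu_k=\nu^{*k}/\hat\nu(0)^k$. ∎

**Lemma B.4.** *Let $W(A)\subseteq K$, and suppose*
$$\dot p=-Ap,\qquad\dot q=-Aq+Lp+H[p,p].$$
*Assume that $p(0)$, $q(0)$, the linear map $L$ and the bilinear map $H$ have norms at most $C$. For every $\rho>0$ there is a constant $C_\rho$ such that every filter $\nu$ satisfies*
$$\Big\|\int p\,d\nu\Big\|\le C_\rho\max_{K_\rho}|\hat\nu|,\qquad
\Big\|\int q\,d\nu\Big\|\le C_\rho\max_{K^+_\rho}|\hat\nu|.$$

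*Proof.* The condition on the numerical range gives $\|(aI-A)^{-1}\|\le1/\operatorname{dist}(a,K)$. By Cauchy's formula, $e^{-As}=\int e^{-as}\Pi(da)$ for a matrix measure $\Pi$ on $\partial K_{\rho/3}$ with variation at most $C_\rho$. This proves the first bound.

Since $K+K=2K$, it also shows that
$$Lp(s)+H[p(s),p(s)]=\int e^{-bs}\pi(db)$$
for a vector measure $\pi$ on $K^+_{2\rho/3}$ with variation at most $C_\rho$. Variation of constants yields
$$q(s)=e^{-As}q(0)+\iint\int_0^1s\,e^{-(\lambda a+(1-\lambda)b)s}\,d\lambda\ \Pi(da)\,\pi(db).$$
Integration against $\nu$ turns the scalar integrand into $-\hat\nu'(\lambda a+(1-\lambda)b)$. The argument lies in the convex set $K^+_{2\rho/3}$. There Cauchy's estimate gives $|\hat\nu'|\le(3/\rho)\max_{K_\rho^+}|\hat\nu|$. ∎

## C. Lower Bound on the Risk

Set $\psi=\Psi_K(2c/d)$ and $\Gamma=\Gamma_T=c\log T+O(1)$. We prove that $R_T(\mathcal Q(K))\ge T^{-\psi-o(1)}$ for both kinds of schedule. Throughout, $T$ is large.

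### C.1. The Hard Family

Let $N=\lceil(2\kappa c+2)\log_2T\rceil+1$. Choose Fekete points $a_1,\dots,a_N\in K$, that is, points maximizing $\prod_{i<j}|a_i-a_j|$. By maximality, their Lagrange basis polynomials have modulus at most one on $K$. Choose also a real point $a_0\in K$.

Put $m=2dN+1$ and identify $\mathbb R^m$ with $(\mathbb C^d)^N\times\mathbb R$. Define the real linear maps
$$\Lambda(z_1,\dots,z_N,y)=(a_1z_1,\dots,a_Nz_N,a_0y),\qquad B_0u=N^{-1/2}(u,\dots,u,0),$$
and put $J_0=\Lambda^{-1}B_0$. The matrix $\Lambda$ is normal with spectrum in $K$, so $W(\Lambda)\subseteq K$ and $\|\Lambda\|\le\kappa$. The map $B_0$ is an isometry. Let $\xi$ be the last coordinate vector, which no action excites.

For an orthogonal matrix $Q$, set $A=Q\Lambda Q^\top$ and $B=QB_0$. Give agent $i$ the cost
$$\tfrac12A_{ii}(x^{(i)})^2+x^{(i)}\Big(\sum_{j\ne i}A_{ij}x^{(j)}-(Bu)^{(i)}\Big),$$
so that $\omega=Ax-Bu$. Let the $\zeta_t$ be independent $\mathcal N(0,\frac{\sigma^2}mI)$ vectors, and use the loss in Theorem 3.2.

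Writing $q$ for the first row of $Q$ as a column vector, we have
$$u^*(Q)=\tfrac12J_0^\top q.$$
This has norm at most $1/2$, so the instance belongs to $\mathcal Q(K)$.

### C.2. Every Sequence of Actions Leaves a Direction Unexplored

Fix $u_0,\dots,u_{T-1}\in\mathcal U$. Let $Z$ solve $\dot Z=-\Lambda Z+B_0u(s)$ from zero, and put
$$Z_t=Z(\Gamma_t),\qquad V_t=\Lambda Z_t-B_0u_t.$$
These vectors are orthogonal to $\xi$, have norm at most $\kappa+1$, and do not depend on $Q$.

**Lemma C.1.** *There is a vector $p_0\perp\xi$, measurable in the actions, such that*
$$\|p_0\|^2+\sum_{t<T}\big(\langle p_0,Z_t\rangle^2+\langle p_0,V_t\rangle^2\big)=1,\qquad\|J_0^\top p_0\|\ge\chi_T.$$
*Here $\chi_T=T^{-\psi/2-o(1)}$ does not depend on the actions.*

*Proof.* Define
$$G=I+\sum_t(Z_tZ_t^\top+V_tV_t^\top),\qquad\chi=\max_{i\le d}\|G^{-1/2}J_0e_i\|.$$
For the first maximizing index $i$, put $p_0=G^{-1}J_0e_i/\chi$. Then $p_0\perp\xi$, $p_0^\top Gp_0=1$, and $\|J_0^\top p_0\|\ge\chi$. It remains to bound $\chi$ from below. Since $I\preceq G\preceq CTI$ and $1/\kappa\le\|J_0e_i\|\le1$, we have the preliminary bounds
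$$(C\sqrt T)^{-1}\le\chi\le1.\tag{2}$$

**Step 1: duality.** Put $Y=G^{-1}J_0$, $w_t=Y^\top Z_t$ and $v_t=Y^\top V_t$. The vectors $w_t$ and $v_t$ lie in $\mathbb R^d$, and
$$J_0=Y+\sum_t(Z_tw_t^\top+V_tv_t^\top).\tag{3}$$
Moreover,
$$\|Y\|_F^2+\sum_t(\|w_t\|^2+\|v_t\|^2)=\operatorname{tr}(J_0^\top G^{-1}J_0)\le d\chi^2.$$
By Cauchy–Schwarz,
$$\sum_t(\|w_t\|+\|v_t\|)\le\chi\sqrt{2dT}.\tag{4}$$

For $a\in\mathbb C$, define the entire functions
$$z_t(a)=\int_0^{\Gamma_t}e^{-a(\Gamma_t-s)}u(s)\,ds,\qquad
E(a)=I-a\sum_t\big[z_t(a)(w_t+av_t)^\top-u_tv_t^\top\big].$$
The $j$-th block of $Z_t$ is $N^{-1/2}z_t(a_j)$. Let $Y_j\in\mathbb C^{d\times d}$ be the $j$-th block of $Y$. Then the $j$-th block of (3) reads $E(a_j)=a_j\sqrt N\,Y_j$. Therefore
$$E(0)=I,\qquad\|E(a_j)\|\le\kappa\sqrt{dN}\,\chi.$$

**Step 2: interpolation.** On the disc $|a|\le2\kappa$, (2) and (4) give
$$\|E(a)\|\le C\Gamma e^{2\kappa\Gamma}\sqrt T\le T^{2\kappa c+1}.$$
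By Cauchy's estimates, the Taylor polynomial of $E$ of degree $N-1$ approximates $E$ on $|a|\le\kappa$ within $2^{1-N}T^{2\kappa c+1}\le1/T\le\chi$. Lagrange interpolation of this polynomial at the Fekete points yields
$$\max_K\|E\|\le N(\kappa\sqrt{dN}+1)\chi+\chi\le C_1N^{3/2}\chi.\tag{5}$$

**Step 3: the determinant is a filter.** Let $b(a)=(1-e^{-a})/a$. Then $b(0)=1$ and $|b|\le1$ on $K$. Each of $b^2$, $ab^2$ and $a^2b^2$ is the transform of a filter of length $2$ and norm at most $4$. Each coordinate of $z_t$ is the transform of a filter of length $\Gamma$ and norm at most $\Gamma$.

By (2) and (4), every entry of $b^2E$ is therefore the transform of a filter of norm at most $C\Gamma\chi\sqrt T$. Products of transforms correspond to convolutions. Hence $\det(b^2E)=\hat\nu$ for a real, compactly supported measure $\nu$ on $[0,\infty)$ with
$$\hat\nu(0)=1,\qquad\|\nu\|\le d!\,(C\Gamma\chi\sqrt T)^d,\qquad\max_K|\hat\nu|\le(C_1N^{3/2}\chi)^d.\tag{6}$$

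**Step 4: this filter is short.** Write $z_t(a)=e^{-a\Gamma_t}f(a)-y_t(a)$, where
$$f(a)=\int_0^\Gamma e^{as}u(s)\,ds,\qquad y_t(a)=\int_{\Gamma_t}^\Gamma e^{a(s-\Gamma_t)}u(s)\,ds.$$
Both are transforms of measures supported in $[-\Gamma,0]$. The function $f$ does not depend on $t$, so $b^2E=P-fh^\top$ with
$$P=b^2\Big(I+a\sum_t\big[y_t(w_t+av_t)^\top+u_tv_t^\top\big]\Big),\qquad
h=ab^2\sum_te^{-a\Gamma_t}(w_t+av_t).$$
The measures underlying $P$, $f$ and $h$ are compactly supported in $(-\infty,2]$, $(-\infty,0]$ and $(-\infty,\Gamma+2]$, respectively. The rank-one update formula gives
$$\hat\nu=\det P-h^\top\operatorname{adj}(P)f.$$
The factor $h$ appears at most once in each term. Thus $\hat\nu$ is the transform of a measure supported in $(-\infty,\Gamma+2d]$. A compactly supported measure is determined by its transform. Together with Step 3, this shows that
$$\operatorname{supp}\nu\subseteq[0,\Gamma+2d].$$

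**Step 5: comparison with $\Psi_K$.** Let $\nu'=\nu/(C_1N^{3/2}\chi)^d$. By (6), $\max_K|\hat\nu'|\le1$ and $\|\nu'\|\le T^{d/2+o(1)}$. Its length is $(c+o(1))\log T$. Hence $(\nu',r)$ is $(2c/d)$-admissible for some $r=(d/2+o(1))\log T$ that does not depend on the actions. Definition 3.1 gives
$$-d\log(C_1N^{3/2}\chi)\le\psi r.$$
Since $N=O(\log T)$, we conclude that $\chi\ge T^{-\psi/2-o(1)}$. ∎

### C.3. Rotating the Unexplored Direction

Draw $Q$ from Haar measure on the orthogonal group. We bound the Bayes risk. Conditioning on the policy's random seed, we may assume that it is deterministic. The data $\mathbf x=(x_1,\dots,x_T)$ then determine the actions, the output $\hat u$, and the vector $p_0$ of Lemma C.1.

Set $\delta=(\log T)^{-3}$, $p=\delta p_0$ and $\phi=\|p\|\le\delta$. Let $U=U(\mathbf x)$ be the rotation through the angle $\phi$ in the plane of $p$ and $\xi$:
$$U=I+\frac{\sin\phi}\phi(p\xi^\top-\xi p^\top)+(\cos\phi-1)\Big(\frac{pp^\top}{\phi^2}+\xi\xi^\top\Big).$$
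It satisfies $\|U-I\|_F\le\sqrt2\,\delta$. For $y\perp\xi$, it also satisfies $\|(U^{\pm1}-I)y\|\le|\langle p,y\rangle|$.

Put $Q'=QU$, and let $A',B'$ be the corresponding matrices. Because $U$ depends only on the data, the map
$$\Phi(Q,\mathbf x)=(Q',\mathbf x)$$
is a bijection that preserves the product of Haar and Lebesgue measure.

**The likelihood barely changes.** Let $\mathsf f_Q(\mathbf x)$ be the density of the data. Define
$$\varphi_t=(x_t,u_t),\qquad\Theta=[A'-A,\ B-B'],\qquad\Delta_t=\Theta\varphi_t.$$
The Gaussian transitions give
$$\log\frac{\mathsf f_{Q'}(\mathbf x)}{\mathsf f_Q(\mathbf x)}=\frac m{\sigma^2}\sum_t\Big(\langle\zeta_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2\Big).\tag{7}$$

Write $Q^\top x_t=Z_t+n_t$. Lemma B.1 gives $\mathbb E\sum_t\|n_t\|^2\le C\log T$. Moreover,
$$Q^\top\Delta_t=U\Lambda(U^\top-I)Z_t+(U-I)V_t+(U\Lambda U^\top-\Lambda)n_t,$$
and so
$$\|\Delta_t\|\le\kappa|\langle p,Z_t\rangle|+|\langle p,V_t\rangle|+C\delta\|n_t\|.$$
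Let $\Sigma_t=I+\sum_{j<t}\varphi_j\varphi_j^\top$. Since $\|\Theta\|_F\le C\delta$, Lemma C.1 yields
$$\|\Theta\Sigma_T^{1/2}\|_F^2=\|\Theta\|_F^2+\sum_t\|\Delta_t\|^2\le C\delta^2\Big(1+\sum_t\|n_t\|^2\Big).\tag{8}$$

The matrix $\Theta$ depends on the entire path, so we need a bound on the linear term in (7) that is uniform in $\Theta$. With $\Xi_t=\sum_{j<t}\zeta_j\varphi_j^\top$,
$$\Big|\sum_t\langle\zeta_t,\Delta_t\rangle\Big|\le\|\Xi_T\Sigma_T^{-1/2}\|_F\,\|\Theta\Sigma_T^{1/2}\|_F.\tag{9}$$
Conditionally on $Q$ and the history up to $u_t$, the expectation of $\|\Xi_{t+1}\Sigma_{t+1}^{-1/2}\|_F^2$ is at most
$$\|\Xi_t\Sigma_t^{-1/2}\|_F^2+\sigma^2\varphi_t^\top\Sigma_{t+1}^{-1}\varphi_t.$$
Furthermore,
$$\varphi_t^\top\Sigma_{t+1}^{-1}\varphi_t=1-\frac{\det\Sigma_t}{\det\Sigma_{t+1}}\le\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
Sum over $t$, and use Jensen's inequality with $\mathbb E\|\varphi_t\|^2\le C$. This gives
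$$\mathbb E\|\Xi_T\Sigma_T^{-1/2}\|_F^2\le\sigma^2(m+d)\log(CT)\le C\log^2T.\tag{10}$$
By (8)–(10) and Markov's inequality, the absolute value of (7) is at most $C\delta\log^{5/2}T=o(1)$ with probability at least $0.9$.

**The optimal action moves.** Since $J_0^\top\xi=0$,
$$u^*(Q')-u^*(Q)=\tfrac12J_0^\top(U^\top-I)q
=-\tfrac12J_0^\top p\,\Big(\frac{\sin\phi}\phi\langle\xi,q\rangle+\frac{1-\cos\phi}{\phi^2}\langle p,q\rangle\Big).$$
The second term in the parentheses has modulus at most $\delta/2=o(m^{-1/2})$. The vector $q$ is uniform on the sphere, so the density of $\langle\xi,q\rangle$ is at most $\sqrt{m/(2\pi)}$. Hence $|\langle\xi,q\rangle|\ge1/(10\sqrt m)$ with probability at least $0.9$. On that event,
$$\|u^*(Q')-u^*(Q)\|\ge\varrho:=\frac{\delta\chi_T}{40\sqrt m}.$$

**Conclusion.** Let $\mathcal E$ be the intersection of the two events. It has probability at least $0.8$, and $\mathsf f_{Q'}\ge\mathsf f_Q/2$ on it.

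Let $\mathcal W=\{\|\hat u-u^*(Q)\|<\varrho/2\}$. The map $\Phi$ leaves $\hat u$ unchanged, so it sends $\mathcal W\cap\mathcal E$ into $\mathcal W^c$. Changing variables,
$$\mathbb P(\mathcal W^c)\ge\tfrac12\mathbb P(\mathcal W\cap\mathcal E)\ge\tfrac12\big(0.8-\mathbb P(\mathcal W^c)\big).$$
Thus $\mathbb P(\mathcal W^c)\ge1/4$, and the Bayes risk is at least $\varrho^2/16=T^{-\psi-o(1)}$. ∎

## D. Upper Bound on the Risk for Quadratic Games

Take a window from Appendix B and let $\tau=\lim S/(d\log(1/\eta))$. This equals $2c/d$ for the constant schedule and $2c\beta/((1-\beta)d)$ for an anytime schedule.

Fix $0<\psi<\Psi_K(\tau)$ and the filters of Lemma B.3. Put $k=\lfloor S/(d\tau r)\rfloor$, so that $e^{kr}=\eta^{-1+o(1)}$. The policy has three steps.

1. For $i=1,\dots,d$, hold $u=e_i$ for clock time $\tau kr$. Let $s_i$ be the start of this epoch.
2. Form the matrix with columns $\int x(s_i+s)\,\nu_k(ds)$. Let $\hat J$ be its Frobenius projection onto the matrices of operator norm at most $M$.
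3. Output a minimizer $\hat u$ of $\hat{\mathcal L}(u)=\ell(u,\hat Ju)$ over $\mathcal U$.

Let $J=A^{-1}B$, so that $\|J\|\le M$. During epoch $i$, the mean flow is $Je_i+e^{-As}p_i$ with $\|p_i\|\le4M$. Lemmas B.2–B.4 give
$$(\mathbb E\|\hat J-J\|_F^2)^{1/2}\le C\big(e^{-\psi kr}+e^{(1-\psi)kr}\eta\big)\le\eta^{\psi-o(1)}.$$

By Assumption 2.2, the function $\mathcal L-\hat{\mathcal L}$ is $C\|\hat J-J\|$-Lipschitz on $\mathcal U$. Since $\hat{\mathcal L}(\hat u)\le\hat{\mathcal L}(u^*)$,
$$\tfrac12\|\hat u-u^*\|^2\le\mathcal L(\hat u)-\mathcal L(u^*)\le C\|\hat J-J\|\,\|\hat u-u^*\|.$$
Therefore $R_T(\mathcal Q(K))\le\eta^{2\psi-o(1)}$. Letting $\psi\uparrow\Psi_K(\tau)$ completes the proof of Theorem 3.2. ∎

## E. Proof of Theorem 3.3

### E.1. Upper Bounds on the Filter Exponent

Let $g$ be the Green function of a spectral set contained in $K$. For $y>0$, put
$$\lambda(y)=\max\{(-\operatorname{Re}a)^+:\ g(a)\le y\}.$$
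We claim that
$$\Psi_K(\tau)\le\frac{g(0)}y\big(1+\tau\lambda(y)\big).\tag{11}$$
This is trivial if $y\le g(0)$. Otherwise, let $(\nu,r)$ be admissible. The subharmonic function $r^{-1}\log|\hat\nu|$ is at most $0$ on $\{g=0\}$ and at most $1+\tau\lambda(y)$ on $\{g=y\}$. The maximum principle on $\{0<g<y\}$ gives (11).

For a segment of half-length $l$, the curve $\{g=y\}$ is an ellipse. Its semi-axes are $l\cosh y$ along the segment and $l\sinh y$ across it.

*Monotone games.* Use the vertical segment centered at $1$ with $l=\sqrt{\kappa^2-1}$. Then $g(0)=\operatorname{arsinh}(1/l)$ and $\lambda(y)\le\kappa\sinh y$. Choose $\sinh y=1/(\kappa\tau)$. Since $\log(1+x)\le\operatorname{arsinh}x\le x$, we obtain
$$1/\Psi_{K_\kappa^{\rm mon}}(\tau)\ge\tfrac12\sqrt{\kappa^2-1}\,\log\big(1+1/(\kappa\tau)\big).$$

*Potential games.* For $[1,\kappa]$, the leftmost point of the ellipse is $1-(\kappa-1)\sinh^2(y/2)$. Hence $\lambda(y)\le\kappa\sinh^2(y/2)$ and
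$$g(0)=2\operatorname{arsinh}\frac1{\sqrt{\kappa-1}}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Choosing $\sinh(y/2)=1/\sqrt{\kappa\tau}$ gives
$$1/\Psi_{K_\kappa^{\rm pot}}(\tau)\ge\tfrac12\sqrt{\kappa-1}\,\log\big(1+1/\sqrt{\kappa\tau}\big).$$
Together with $\Psi\le1$, these prove one direction of both estimates.

*General sets.* For $g=g_K$ we have $\lambda(y)\le C_Ke^y$. Taking $e^y=1/(\tau\log(1/\tau))$ in (11) gives
$$\limsup_{\tau\to0}\Psi_K(\tau)\log(1/\tau)\le g_K(0).$$

### E.2. Construction of Filters

If $\tau\ge1$, the filter with transform $e^{1-a}$ and $r=1$ shows that $\Psi_K(\tau)=1$. Assume now that $\tau<1$, and define
$$D(a)=\frac{1-e^{-\tau a}}\tau,\qquad\kappa'=\min\{\kappa,2/\tau\}\ge2.$$
The function $D$ is the transform of a filter of length $\tau$ and norm $2/\tau$, and $D(0)=0$. On $K_\kappa^{\rm mon}$, we have $|D|\le\kappa'$ and $\operatorname{Re}D\ge(1-e^{-\tau})/\tau\ge1/2$.

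*Monotone games.* We use the extragradient polynomial. Let $z=D/(4\kappa')$ and $x=\operatorname{Re}z$. On $K_\kappa^{\rm mon}$ we have $|z|\le1/4$ and $x\ge1/(8\kappa')$. Hence
$$|1-z+z^2|^2=1-2x+4x^2-|z|^2(1-|z|^2+2x)\le1-x\le e^{-1/(8\kappa')}.$$
The filter with transform $e^{1/(16\kappa')}(1-z+z^2)$ is therefore admissible with $r=2+2\log(1+1/(\kappa'\tau))$. This gives
$$1/\Psi_{K_\kappa^{\rm mon}}(\tau)\le16\kappa'r\lesssim\kappa\log\big(1+1/(\kappa\tau)\big).$$
For the last step, $\kappa'=\kappa$ when $\kappa\tau\le2$, and both sides have order $1/\tau$ otherwise.

*Potential games.* The function $z=(\kappa'+1-2D)/\kappa'$ maps $[1,\kappa]$ into $[-1,1]$. Its filter has norm at most $3/2+4/(\kappa'\tau)$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt{\kappa'}\rceil$. Then
$$\mathsf T_k(z(0))=\mathsf T_k(1+1/\kappa')\ge1+k^2/\kappa'\ge2.$$
By the three-term recurrence, the filter with transform $\mathsf T_k(z)$ has norm at most $(4+8/(\kappa'\tau))^k$. Its length is $k\tau$. It is therefore admissible with $r=k\log(4+8/(\kappa'\tau))$. The same two cases give
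$$1/\Psi_{K_\kappa^{\rm pot}}(\tau)\le r/\log2\lesssim\sqrt\kappa\log\big(1+1/\sqrt{\kappa\tau}\big).$$

*General sets.* We use the classical identity
$$g_K(0)=\sup\Big\{\frac{\log|P(0)|}{\deg P}:\ P\text{ a nonconstant polynomial},\ \max_K|P|\le1\Big\}$$
(Ransford, 1995, Section 5.5). Replacing $P(a)$ by $P(a)\overline{P(\bar a)}$ makes the coefficients real and preserves the ratio.

Thus for each $g'<g_K(0)$, a slight rescaling gives a real polynomial $P$ of some degree $k$ with $\max_K|P|<1$ and $|P(0)|\ge e^{kg'}$. As $\tau\to0$, we have $D(a)\to a$ uniformly on $K$. For small $\tau$, the filter with transform $P\circ D$ is therefore admissible with $r=k\log(1/\tau)+O(1)$. It follows that $\liminf_{\tau\to0}\Psi_K(\tau)\log(1/\tau)\ge g'$. ∎

## F. Proofs for Section 4

### F.1. Proof of Proposition 4.1

The map $\mathcal R(x)=\arg\min_{\mathcal U}\ell(\cdot,x)$ is $(L_z/\alpha)$-Lipschitz. Hence $x\mapsto\omega(x,\mathcal R(x))$ is $\frac34$-strongly monotone and $(\kappa+\frac14)$-Lipschitz. Its unique zero $x^{\rm ps}$ lies in $\mathcal B$, and $u^{\rm ps}=\mathcal R(x^{\rm ps})$. Under retraining,
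$$\mathbb E\|x_{t+1}-x^{\rm ps}\|^2\le(1-\tfrac32\gamma_t+C\gamma_t^2)\,\mathbb E\|x_t-x^{\rm ps}\|^2+\sigma^2\gamma_t^2.$$
Since $\sum_t\gamma_t^2=O(1)$, we can unroll this recursion as in Lemma B.1. The initial condition contributes $O(T^{-3c/2})$. The Lipschitz bound on $\mathcal R$ transfers the estimate to $u_T$. ∎

### F.2. Proof of Theorem 4.2

The upper bound on $\theta$ follows from $\mathcal Q(K)\subset\mathcal S(K)$.

For the lower bound, put $\tau=c/d^2$. Fix $0<\psi<\Psi_{K^+}(\tau)$ and apply Lemma B.3 to $K^+$. Use the window of Appendix B, with $\beta=1/2$ in the anytime case. In both cases, $S\ge\frac c2\log T-O(1)$ and $\eta\le T^{-1/4+o(1)}$.

Implicit differentiation shows that $x^*$ has three bounded derivatives. Hence $I\preceq\nabla^2\mathcal L\preceq CI$, and $\nabla^2\mathcal L$ is $C$-Lipschitz. Also $\nabla\mathcal L(u^*)=0$, since $u^*$ is interior to $\mathcal U$.

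**One stage.** A stage has a base point $\bar u$ with $\|\bar u\|\le1/2$ and a level $k$. Put $n=kr$ and $\delta=e^{-n}$. All levels will be large enough that $\delta\le1/2$.

Let $v(s)$ run through the $d(d+1)/2\le d^2$ unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i<j$, holding each for time $\tau n$. For each of the two signs, the decision-maker holds $\bar u$ for time $3n$ and then plays $\bar u\pm\delta v(s)$.

It records the state $Y^0$ at the end of the first hold. For each direction $v$ and each sign, it records the integral $Y_v^\pm$ of the observed path against $\nu_k$ over the corresponding epoch. The stage takes clock time at most $6n+2d^2\tau n\le8cn$.

Call the stage *good* if $Y^0$ is within $\delta^3$ of its value along the mean flow, and each $Y_v^\pm$ is within $\|\nu_k\|\delta^3$ of its value along the mean flow.

**Claim.** *A good stage determines $\nabla\mathcal L(\bar u)$ and $\nabla^2\mathcal L(\bar u)$ within $Ce^{-\psi n}$, where $C$ is independent of $k$.*

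For $|\lambda|\le1/2$, let $X^\lambda$ solve $\dot X=-\omega(X,\bar u+\lambda v(s))$ from $\bar x=x^*(\bar u)$. Each of its first three derivatives in $\lambda$ starts at zero and solves an equation
$$\dot y=-(\nabla_x\omega)y+F(s),$$
where $F$ is bounded in terms of the lower derivatives. Strong monotonicity gives $\|y\|\le\sup\|F\|$. Inductively, all three derivatives are bounded uniformly in $s$. Thus
$$X^\lambda(s)=\bar x+\lambda X_1(s)+\tfrac12\lambda^2X_2(s)+O(|\lambda|^3).$$

With $A=\nabla_x\omega$, $B=-\nabla_u\omega$ and $\nabla^2\omega$ evaluated at $(\bar x,\bar u)$, the coefficients satisfy
$$\dot X_1=-AX_1+Bv,\qquad\dot X_2=-AX_2-\nabla^2\omega[(X_1,v),(X_1,v)].$$
Within an epoch, $v$ is constant. Differentiating the identity $\omega(x^*(\bar u+\lambda v),\bar u+\lambda v)=0$ shows that this system has the stationary point
$$y_1=\nabla x^*(\bar u)v,\qquad y_2=\nabla^2x^*(\bar u)[v,v].$$
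The differences $p=X_1-y_1$ and $q=X_2-y_2$ satisfy the hypotheses of Lemma B.4. Since $\nu_k$ has mass one,
$$\int X_j\,d\nu_k=y_j+O(e^{-\psi n}),\qquad j=1,2.$$

After each hold, the mean flow is within $4Me^{-3n}=4M\delta^3$ of $\bar x$. By contraction, it then stays within that distance of $X^{\pm\delta}$. We also have $\|\nu_k\|\ge1$ and $\|\nu_k\|\delta\le e^{-\psi n}$. In a good stage, therefore, $Y^0=\bar x+O(\delta^3)$ and
$$\frac{Y_v^+-Y_v^-}{2\delta}=y_1+O(e^{-\psi n}),\qquad
\frac{Y_v^++Y_v^--2Y^0}{\delta^2}=y_2+O(e^{-\psi n}).$$
Polarization recovers $\nabla^2x^*(\bar u)$. Project $Y^0$ onto $\mathcal B$ and substitute these estimates into the chain rule for $\mathcal L$. This proves the claim.

**The outer loop.** Write $\epsilon_k=e^{-\psi rk}$. All updates are projected onto the ball of radius $1/2$, which contains $u^*$. Suppose for now that every stage is good.

Fix a large constant level $k_0$. Gradient steps at this level, with a fixed small step size, satisfy
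$$\|\bar u^+-u^*\|\le(1-1/C)\|\bar u-u^*\|+C\epsilon_{k_0}.$$
A constant number of them gives $\|\bar u-u^*\|\le C_2\epsilon_{k_0}$, where $C_2$ is independent of $k_0$.

Next choose levels $k_0<k_1<\dots<k_J=\lfloor\log T/(50r)\rfloor$ by the backward rule
$$k_{j-1}=\max\{k_0,\lceil2k_j/3\rceil\}.$$
Then $J=O(\log\log T)$ and $\sum_jk_j\le3k_J+O(J)$.

Take one Newton step at each of the levels $k_1,\dots,k_J$. For large $k_0$, the estimated Hessian has an inverse of norm at most $2$. Since $\nabla^2\mathcal L$ is Lipschitz, the step at level $k_j$ satisfies
$$\|\bar u^+-u^*\|\le C_3\big(\|\bar u-u^*\|^2+\epsilon_{k_j}\big).$$
Let $C_4=\max\{C_2,2C_3\}$, and take $k_0$ large enough that $C_4^2\epsilon_{k_0}^{1/3}\le1$. If the error before the step is at most $C_4\epsilon_{k_{j-1}}$, then its square is at most $C_4^2\epsilon_{k_j}^{4/3}\le\epsilon_{k_j}$. The error after the step is then at most $C_4\epsilon_{k_j}$. By induction, the final squared error is $O(T^{-\psi/25})$.

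**Time and failure probability.** The total clock time is at most $\frac{24}{50}c\log T+O(\log\log T)$, which fits in the window. There are $O(\log\log T)$ switches and readings, all at deterministic times.

Every stage has $\delta\ge T^{-1/50}$. By Lemma B.2, Chebyshev's inequality and a union bound, the probability that some stage is not good is at most
$$O(\log\log T)\,\eta^2\,T^{6/50}\le T^{-0.38+o(1)}.$$
The error is always at most one, so $R_T(\mathcal S(K))=O(T^{-\psi/25})$. Letting $\psi\uparrow\Psi_{K^+}(c/d^2)$ proves the first display of the theorem.

Finally, $(K^{\rm mon}_\kappa)^+\subseteq K^{\rm mon}_{2\kappa}$ and $(K^{\rm pot}_\kappa)^+=K^{\rm pot}_{2\kappa}$, and $\Psi_K$ can only decrease when $K$ grows. When $d\ge(c\kappa)^2$, the logarithms in Theorem 3.3 have order $\log d$ at both $\tau=2c/d$ and $\tau=c/d^2$. This proves the second display. ∎
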